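\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\vspan}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\nul}{nul}
\DeclareMathOperator{\jump}{jump}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Ts}{\mathcal{T}_s}
\newcommand{\cO}{\mathcal{O}}
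\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\oX}{\overline{X}}
\newcommand{\qede}{\hfill$\Diamond$}

\title{Normal Cones to Non-Negative Sparsity Sets\\ with Block Toeplitz Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We compute the Mordukhovich normal cone to the set of Hermitian positive semi-definite block Toeplitz matrices of bounded rank. The formula holds at every point, for every block size, number of blocks and rank bound. Tam's formulae for non-negative sparse vectors and low-rank positive semi-definite matrices correspond to the case of one block. With more blocks, the rank of a normal vector is replaced by an explicit count of the zeros and changes of inertia of a matrix trigonometric polynomial. As consequences, we characterize prox-regularity, strong regularity and Lipschitz error bounds for these sets.
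\end{abstract}

\section{Introduction}

In many reconstruction problems the unknown is non-negative and sparse, but its support is not confined to a finite grid. In multichannel line spectral estimation, for instance, it is a positive semi-definite matrix-valued measure on the circle with few atoms. The moments of such measures form the set $\Ts$ of positive semi-definite block Toeplitz matrices of rank at most $s$. Optimality conditions and stability criteria for problems posed over this non-convex set are expressed through its normal cones.

Without the Toeplitz structure these cones are known. Following work on sparse vectors \cite{BLPW} and rectangular matrices \cite{Luke}, Tam \cite[Th.~3.4~\&~3.12]{Tam} computed the Mordukhovich normal cones to the set $\mathcal K_s$ of non-negative $s$-sparse vectors and to the set $\mathcal S_s$ of real positive semi-definite $m\times m$ matrices of rank at most $s$. The second formula is
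\begin{equation}\label{eq:tam}
 N_{\mathcal S_s}(\oX)=\{Y:\oX Y=0,\ Y\preceq0\}\cup\{Y:\oX Y=0,\ \rank Y\le m-s\}.
\end{equation}
Other tangent and normal cones to $\mathcal S_s$ are given in \cite{LKB,OGA}. Later work adds further constraints to a rank bound. Certain spectral constraints are treated in \cite{LXZ}, and affine or smooth constraints satisfying non-degeneracy conditions in \cite{LiLuo,LKB,YGY}. For Hankel matrices with $s+1$ rows, prox-regularity at points of rank $s$ is proved in \cite[Th.~3.3]{LMPT}. For generic points of the complex variety of scalar low-rank Hankel matrices, normal vectors are classically described by polynomials with double roots \cite[\S3]{LS}. We know of no formula for the Mordukhovich normal cone to $\Ts$. The intersection rule does not provide one: the cone it predicts is too large at some points and too small at others (Remark~\ref{re:rule}).

The main result of this paper, Theorem~\ref{th:main}, extends \eqref{eq:tam} to Hermitian matrices with $(n+1)\times(n+1)$ blocks of size $m$. Normal vectors are then matrix trigonometric polynomials $Y$ of degree at most $n$, and
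$$N_{\Ts}(\oX)=\{Y:\langle\oX,Y\rangle=0,\ Y\preceq0\}\cup\{Y:\oX\perp_sY,\ \varrho(Y)\le m(n+1)-s\}.$$
Here $\perp_s$ is a complementarity relation, and the integer $\varrho(Y)$ is read off from the zeros of $\det Y$ and the inertia of $Y$ on the circle. For $n=0$ they reduce to $\oX Y=0$ and $\rank Y$. For $n\geq1$ the set $\Ts$ is not spectral, so the lifting argument of \cite{Tam} is unavailable. We work with factorizations of Hermitian matrix polynomials instead.

Section~\ref{sec:prelim} fixes notation and states the classical results we use. The normal cones are computed in Section~\ref{sec:cones}. Section~\ref{sec:reg} characterizes strong regularity and prox-regularity, and Section~\ref{sec:app} applies the formula to sparse moment problems.

\section{Preliminaries and Notation}\label{sec:prelim}

Fix integers $m\ge1$ and $n\ge0$, put $d:=m(n+1)$, and let $s\in\{0,\dots,d\}$. Let $\E$ be the real vector space of Hermitian matrices $X=(X_{kl})_{k,l=0}^n$ whose $m\times m$ blocks depend only on $k-l$, with inner product $\langle X,Y\rangle:=\tr(XY)$. We study the closed cone
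$$\Ts:=\{X\in\E:X\succeq0,\ \rank X\le s\}.$$

Let $\Omega\subseteq\E$ be closed and $X\in\Omega$. The \emph{proximal normal cone} $N^{\rm prox}_\Omega(X)$ consists of those $Y$ for which there is a constant $c$ with $\langle Y,X'-X\rangle\le c\|X'-X\|^2$ for all $X'\in\Omega$ near $X$. The \emph{Mordukhovich normal cone} mapping $N_\Omega$ is the mapping whose graph is the closure of the graph of $N_\Omega^{\rm prox}$ \cite[Ch.~6]{RW}. In particular, its graph is closed.

The unit circle is denoted $\TT$. For a rational matrix function $F$, put $F^*(z):=F(1/\bar z)^*$ and $\dot F(e^{i\theta}):=\frac{d}{d\theta}F(e^{i\theta})$. We call $F$ \emph{Hermitian} if $F=F^*$, and \emph{regular} if it is square and $\det F\not\equiv0$. Its rank is taken over the field $\CC(z)$. We write $F\in\cO_+$ if $F$ has no pole in the closed unit disc, and $F\in\cO_-$ if $F^*\in\cO_+$.

We identify $\CC^d$ with the space $\cV$ of $\CC^m$-valued polynomials of degree at most $n$, and write $X[p]$ for the value at $p\in\cV$ of the quadratic form of $X$. The map
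$$Y\mapsto Y(z):=\sum_{k,l=0}^nY_{kl}z^{k-l}$$
identifies $\E$ with the Hermitian $m\times m$ Laurent polynomials of degree at most $n$. \emph{Normal vectors are always regarded as Laurent polynomials.} Thus $Y\preceq0$ means that $Y(\zeta)\preceq0$ for all $\zeta\in\TT$, and $\langle X,pp^*\rangle=X[p]$. For a subspace $\cU\subseteq\cV$, set
$$\cH(\cU):=\vspan_{\mathbb R}\{pp^*:p\in\cU\}.$$
This is the orthogonal projection onto $\E$ of the space of Hermitian $d\times d$ matrices with range in $\cU$.

By a \emph{measure} we mean a finite sum $\mu=\sum_jM_j\delta_{z_j}$ with distinct \emph{nodes} $z_j\in\TT$ and non-zero $m\times m$ \emph{weights} $M_j\succeq0$. Its sparsity and its moment matrix $X_\mu\in\E$ are given by
$$\|\mu\|_0:=\sum_j\rank M_j,\qquad X_\mu[p]:=\sum_jp(z_j)^*M_jp(z_j).$$
The moment matrix of the \emph{atom} $uu^*\delta_\zeta$ is denoted $X_{\zeta,u}$. It satisfies $\langle X_{\zeta,u},Y\rangle=u^*Y(\zeta)u$.

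\begin{fact}[Block Carath\'eodory--Fej\'er theorem, see \cite{YXS}]\label{fact:CF}
Every positive semi-definite $X\in\E$ equals $X_\mu$ for a measure with $\|\mu\|_0=\rank X$. Hence $\Ts=\{X_\mu:\|\mu\|_0\le s\}$.
\end{fact}

\begin{fact}[Reduced bases {\cite[\S6.3]{Kailath}}]\label{fact:basis}
Every submodule of $\CC[z]^m$ has a basis $R=[R_1\cdots R_\ell]$ whose leading coefficient vectors are linearly independent. For such a \emph{reduced} basis, $\deg Rf=\max_j(\deg R_j+\deg f_j)$ for all $f\in\CC[z]^\ell$.
\end{fact}

For $a\in\mathbb Z^\ell$, write $\Lambda_a:=\diag(z^{a_1},\dots,z^{a_\ell})$ and let $|a|:=a_1+\dots+a_\ell$ be the signed sum of the entries.

\begin{fact}[Fej\'er--Riesz and Wiener--Hopf factorizations \cite{DR,CG}]\label{fact:WH}\leavevmode
\begin{enumerate}[(a)]
\item A Hermitian Laurent polynomial of degree at most $n$ which is positive definite on $\TT$ equals $g^*g$, where $g$ is a polynomial of degree at most $n$ with $g^{-1}\in\cO_+$ and $g(0)\succ0$.
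\item A square rational matrix function which is finite and invertible on $\TT$ equals $h_+\Lambda_bh_-$, where $h_+,h_+^{-1}\in\cO_+$, $h_-,h_-^{-1}\in\cO_-$, and $|b|$ is the winding number of its determinant.
\end{enumerate}
\end{fact}

\section{Normal Cones}\label{sec:cones}

We first define the two objects appearing in the formula. We then translate them into factorizations, and show which factorizations give normal vectors.

\subsection{Complementarity and Circular Rank}

For a measure $\mu=\sum_jM_j\delta_{z_j}$ and $Y\in\E$, write $\mu\perp Y$ if
$$Y(z_j)M_j=0\quad\text{and}\quad M_j\dot Y(z_j)M_j=0\qquad\text{for all }j.$$
Write $X\perp_sY$ if $X=X_\mu$ for some measure $\mu\perp Y$ with $\|\mu\|_0\le s$.

Let $\nu_+$ and $\nu_-$ count the positive and negative eigenvalues of a Hermitian matrix. For $Y\in\E$, define
\begin{equation}\label{eq:sigma}
 \sigma(Y):=m+\max\sum_{i=1}^k\Big(\nu_+\big(Y(\alpha_i)\big)+\nu_-\big(Y(\beta_i)\big)-m\Big),
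\end{equation}
where the maximum is over all $k\ge1$ and all distinct points $\alpha_1,\beta_1,\dots,\alpha_k,\beta_k$ lying on $\TT$ in this cyclic order. If $Y$ is regular, let $\kappa(Y)$ be the number of zeros of $z^{mn}\det Y(z)$ in the open unit disc, counted with multiplicity. Otherwise let $\kappa(Y):=0$. The \emph{circular rank} of $Y$ is
$$\varrho(Y):=\sigma(Y)+\kappa(Y).$$

A \emph{step function} is an integer-valued function on $\TT$ which is locally constant off a finite set. Examples are $\nu_\pm(Y):\zeta\mapsto\nu_\pm(Y(\zeta))$. Relations between step functions are understood to hold off a finite set. The \emph{jump} of a step function $\pi$ at a point is the absolute difference of its one-sided limits there, and $\var\pi$ is the sum of its jumps.

\begin{lemma}[Properties of the circular rank]\label{lem:sigma}
For every $Y\in\E$,
\begin{equation}\label{eq:minmax}
 \sigma(Y)=\min\left\{\ell+\tfrac12\var\pi:\ \ell\le m,\ \nu_+(Y)\le\pi\le\ell-\nu_-(Y)\right\},
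\end{equation}
where $\ell$ is an integer and $\pi$ a step function. In particular, $\sigma(Y)=m+\frac12\var\nu_+(Y)$ if $Y$ is regular. The functions $\sigma$ and $\varrho$ are lower semi-continuous.
\end{lemma}
\begin{proof}
Let $(\ell,\pi)$ be feasible. Since $\nu_\pm$ are lower semi-continuous, the points in \eqref{eq:sigma} can be moved off any finite set without decreasing the sum. The sum is therefore at most
$$\sum_{i=1}^k\big(\pi(\alpha_i)-\pi(\beta_i)\big)+k(\ell-m)\le\tfrac12\var\pi+\ell-m.$$
This proves ``$\le$'' and shows that $\sigma$ is finite.

Let $r_\pm$ be the maxima of $\nu_\pm(Y)$, which are attained on open arcs. If $r_++r_-\le m$, then $\ell=r_++r_-$, $\pi\equiv r_+$ and $k=1$ give equality. Otherwise, cut $\TT$ into consecutive open arcs $I_1,\dots,I_L,I_{L+1}=I_1$ on which $\nu_\pm(Y)$ are constant, with $\nu_+(Y)=r_+$ on $I_1$. Put $\pi=r_+$ on $I_1$. On $I_{j+1}$, let $\pi$ be the point of $[\nu_+(Y),m-\nu_-(Y)]$ nearest to the value of $\pi$ on $I_j$. Then $\pi\le r_+$ throughout, so $\pi$ returns to $r_+$ on $I_{L+1}$. It is not constant, because $m-r_-<r_+$. Every increase of $\pi$ ends at the value $\nu_+(Y)$, and every decrease ends at $m-\nu_-(Y)$. Choose one point $\alpha_i$ in the first arc of each locally maximal plateau of $\pi$, and one point $\beta_i$ in the first arc of each locally minimal plateau. The sum in \eqref{eq:sigma} is then $\frac12\var\pi$, which gives equality with $\ell=m$.

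Finally, $\sigma$ is a supremum of lower semi-continuous functions. The function $\kappa$ is lower semi-continuous at regular $Y$ by Hurwitz's theorem, and at all other $Y$ because it vanishes there.
\end{proof}

\subsection{Factorizations}

Let $a\in\mathbb Z^\ell$ with $0\le\ell\le m$. A Hermitian rational $\ell\times\ell$ matrix $Z$ has \emph{type} $a$ if $Z\Lambda_a\in\cO_+$, or equivalently $\Lambda_a^{-1}Z\in\cO_-$. Together these conditions say that
$$Z_{ij}\in\vspan\{z^k:-a_j\le k\le a_i\}.$$
A polynomial $m\times\ell$ matrix $R$ is \emph{adapted} to $a$ if its columns satisfy $\deg R_j\le n-a_j$, that is, $z^{-n}R\Lambda_a\in\cO_-$. Zero columns are allowed. A \emph{$\mu$-factorization of type $a$} is an identity
$$Y=RZR^*$$
in which $Z$ has type $a$, $R$ is adapted to $a$, and $M_jR(z_j)=0$ at every node of $\mu$. If $a\ge0$, the matrices of type $a$ are the real linear combinations of the $ff^*$ with $f$ polynomial and $\deg f_j\le a_j$. In that case,
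\begin{equation}\label{eq:gram}
 \{RZR^*:Z\text{ of type }a\}=\cH\big(\cU(R,a)\big),\qquad \cU(R,a):=\vspan\{z^kR_j:0\le k\le a_j\}.
\end{equation}

Now let $Z$ be regular of type $a$. Let $\kappa_a(Z)$ be the number of zeros of the polynomial $\Delta:=\det(Z\Lambda_a)$ in the open unit disc. For $\zeta\in\TT$, let $\ord_\zeta$ be the order of vanishing of $\Delta$, let $\nul_\zeta:=\dim\ker Z(\zeta)$, and let $\jump_\zeta$ be the jump of $\nu_+(Z)$. The \emph{crossing form} at $\zeta$ is $v\mapsto v^*\dot Z(\zeta)v$ on $\ker Z(\zeta)$. The Schur complement of $Z(\zeta e^{i\theta})$ on this kernel is $\theta$ times the crossing form, up to $O(\theta^2)$. It follows that $\jump_\zeta\le\nul_\zeta\le\ord_\zeta$, that $\nul_\zeta=\ord_\zeta$ exactly when the crossing form is non-degenerate, and that all three numbers agree when it is definite. Since $\Delta=z^{2|a|}\Delta^*$, we obtain
\begin{equation}\label{eq:count}
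 |a|=\kappa_a(Z)+\tfrac12\sum_{\zeta\in\TT}\ord_\zeta\ \ge\ \kappa_a(Z)+\tfrac12\var\nu_+(Z),
\end{equation}
with equality if all crossing forms are definite. We call $Z$ \emph{semisimple} if $\kappa_a(Z)=0$ and $\nul_\zeta=\ord_\zeta$ for all $\zeta\in\TT$. By \eqref{eq:count}, this holds whenever $|a|=\frac12\var\nu_+(Z)$.

\begin{lemma}[Complementarity gives a factorization]\label{lem:factor}
Let $\mu\perp Y$, and let $\cL$ be a subspace of $\CC(z)^m$ over $\CC(z)$ which contains the columns of $Y$. Let $R$ be a reduced basis of the module
$$\cM:=\{p\in\cL\cap\CC[z]^m:M_jp(z_j)=0\text{ for all }j\},$$
and put $a_j:=n-\deg R_j$. Then there is a $\mu$-factorization $Y=RZR^*$ of type $a$. If $Y$ is regular, then $\det R$ has $mn-|a|$ zeros, all on $\TT$, and $\kappa_a(Z)=\kappa(Y)$.
\end{lemma}
\begin{proof}
The columns of $R$ form a basis of $\cL$ and $Y$ is Hermitian, so $Y=RZR^*$ for a Hermitian rational $Z$. We must show that $Z\Lambda_a$ has no pole in the closed disc.

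If $\zeta\in\CC$ is not a node, then $R(\zeta)$ is injective. Indeed, if $R(\zeta)f=0$ with $f\in\CC^\ell$, then $Rf/(z-\zeta)\in\cM$, which forces $f=0$. Consider
\begin{equation}\label{eq:three}
 z^nY=R\cdot Z\Lambda_a\cdot\big(z^n\Lambda_a^{-1}R^*\big).
\end{equation}
The last factor is a polynomial. It is surjective at $0$ because $R$ is reduced, and at every other non-node of the closed disc by the preceding observation. Hence $Z\Lambda_a$ has no pole at these points.

Let $\zeta$ be a node, let $\Pi$ be the orthogonal projector onto the range of its weight, and put $h:=I-\Pi+(z-\zeta)^{-1}\Pi$. Since $\mu\perp Y$, the function $hYh^*=(hR)Z(hR)^*$ has no pole at $\zeta$. The matrix $hR$ is a polynomial. If $(hR)(\zeta)f=0$, then $R(\zeta)f=0$ and $\Pi\frac{dR}{dz}(\zeta)f=0$. Again $Rf/(z-\zeta)\in\cM$, so $f=0$. Thus $(hR)(\zeta)$ is injective, and $Z$ has no pole at $\zeta$.

If $Y$ is regular, then $R$ is square and reduced, so $\deg\det R=mn-|a|$. The zeros of $\det R$ are nodes, and taking determinants in \eqref{eq:three} gives $\kappa_a(Z)=\kappa(Y)$.
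\end{proof}

The next lemma is the familiar extraction of a linear factor from a Hermitian matrix polynomial (compare \cite{RR,DH}), with the degrees recorded.

\begin{lemma}[Extraction of a zero]\label{lem:extract}
Let $Y=RZR^*$ be a $\mu$-factorization of type $a$ with $Z$ regular. Suppose that $v\ne0$ and either
\begin{enumerate}[(i)]
\item $|\zeta|<1$ and $v^*(Z\Lambda_a)(\zeta)=0$, or
\item $\zeta\in\TT$, $Z(\zeta)v=0$ and $v^*\dot Z(\zeta)v=0$.
\end{enumerate}
Let $j$ maximize $a_j$ subject to $v_j\ne0$. Then $Z=EZ_1E^*$, where $E$ is a polynomial with $\det E=z-\zeta$ and $Y=(RE)Z_1(RE)^*$ is a $\mu$-factorization of type $a-e_j$. In case (ii), $\kappa_{a-e_j}(Z_1)=\kappa_a(Z)$, and $Z_1$ is semisimple if $Z$ is.
\end{lemma}
\begin{proof}
Scale $v$ so that $v_j=1$, and put $C:=I-e_j(v-e_j)^*$. Then $\det C=1$ and $e_j^*C^{-1}=v^*$. The choice of $j$ gives $\Lambda_a^{-1}C^{\pm1}\Lambda_a\in\cO_-$. Hence $RC$ is adapted to $a$, and $Z_0:=C^{-1}ZC^{-*}$ satisfies
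$$Z_0\Lambda_a=C^{-1}(Z\Lambda_a)(\Lambda_a^{-1}C^{-1}\Lambda_a)^*\in\cO_+.$$
Row $j$ of $Z_0\Lambda_a$ vanishes at $\zeta$. In case (ii), column $j$ vanishes there too, and the $(j,j)$ entry has a double zero.

Let $E$ be $C$ with column $j$ multiplied by $z-\zeta$, and put $Z_1:=E^{-1}ZE^{-*}$. Then $RE$ is adapted to $a-e_j$. The matrix $Z_1\Lambda_{a-e_j}$ arises from $Z_0\Lambda_a$ by dividing row $j$ by $z-\zeta$ and column $j$ by $1-\bar\zeta z$, so it lies in $\cO_+$.

In case (ii), $\ord_\zeta$ drops by two and all other zeros of $\Delta$ are unchanged. The nullity changes only at $\zeta$. There it drops by at most two, since $Z_0$ and $Z_1$ agree outside one row and one column. As $\nul_\zeta\le\ord_\zeta$ always holds, semisimplicity is preserved.
\end{proof}

Extraction preserves the step functions $\nu_\pm(Z)$. By \eqref{eq:count}, it can be repeated only finitely often. It may produce types with negative entries, to which \eqref{eq:gram} does not apply. We remove such entries by a small perturbation, which interchanges the spectral factors of $I+\epsilon Y$. The interchange of factors is borrowed from the LR algorithm, and is applied to matrix polynomials, for a different purpose, in \cite{MV}.

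\begin{lemma}[Perturbation to a non-negative type]\label{lem:LR}
Let $Y=RZR^*$ be a $\mu$-factorization of type $a$, with $Z$ regular and $R$ of full column rank. For all small $\epsilon>0$ there are a measure $\mu_\epsilon$ and a $\mu_\epsilon$-factorization $Y_\epsilon=R_\epsilon Z_\epsilon R_\epsilon^*$ of some type $b\ge0$, with $Z_\epsilon$ regular and $R_\epsilon$ of full column rank, such that:
\begin{enumerate}[(a)]
\item $|b|=|a|$, $\|\mu_\epsilon\|_0=\|\mu\|_0$ and $\nu_\pm(Z_\epsilon)=\nu_\pm(Y)$;
\item if $R$ is square, then $\det R_\epsilon$ and $\det R$ have the same zeros on $\TT$, with multiplicity;
\item $(X_{\mu_\epsilon},Y_\epsilon)\to(X_\mu,Y)$ as $\epsilon\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $I+\epsilon Y=g^*g$ as in Fact~\ref{fact:WH}(a). On $\TT$ we have $g^*-g^{-1}=\epsilon Yg^{-1}=O(\epsilon)$. Since $g^{-1}\in\cO_+$, the non-constant coefficients of $g$ are $O(\epsilon)$. Hence $g(0)^2\to I$, and so $g\to I$. Define
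$$Y_\epsilon:=gYg^{-1}=\epsilon^{-1}(gg^*-I)\in\E,\qquad \mu_\epsilon:=\sum_jg(z_j)^{-*}M_jg(z_j)^{-1}\delta_{z_j}.$$
Then (c) holds, $\|\mu_\epsilon\|_0=\|\mu\|_0$, and $\nu_\pm(Y_\epsilon)=\nu_\pm(Y)$ by similarity.

Put $T:=I+\epsilon ZR^*R$. Then $RT=g^*gR$, that is, $gRT^{-1}=g^{-*}R$. For small $\epsilon$, Fact~\ref{fact:WH}(b) gives $T^{-1}\Lambda_a=h_+\Lambda_bh_-$ with $|b|=|a|$. Set
$$R_\epsilon:=gRh_+,\qquad Z_\epsilon:=h_+^{-1}T^{-1}Zh_+^{-*}.$$
The matrix $Z_\epsilon$ is regular and Hermitian, because $T^{-1}Z=(Z^{-1}+\epsilon R^*R)^{-1}$. Moreover $R_\epsilon\in\cO_+$, and
\begin{gather*}
 R_\epsilon\Lambda_b=g^{-*}R\Lambda_ah_-^{-1}\in z^n\cO_-,\qquad
 \Lambda_b^{-1}Z_\epsilon=h_-\Lambda_a^{-1}Zh_+^{-*}\in\cO_-,\\
 R_\epsilon Z_\epsilon R_\epsilon^*=g^{-*}Yg^*=Y_\epsilon^*=Y_\epsilon.
\end{gather*}
Thus $R_\epsilon$ is a polynomial adapted to $b$, and $Z_\epsilon$ has type $b$. The weights of $\mu_\epsilon$ annihilate $R_\epsilon$ at the nodes. So we have a $\mu_\epsilon$-factorization which satisfies (a) and (b).

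It remains to prove that $b\ge0$. Suppose $b_j<0$. Let $\phi\in\cO_+$ be row $j$ of $h_+^{-1}$, scaled so that $\psi:=\phi T^{-1}$ has norm one in $L^2(\TT)$. Then $\psi\Lambda_a\in z^{-1}\cO_-$. Let $\psi_0$ be the part of the Fourier series of $\psi$ with non-negative frequencies. It belongs to the space of polynomial rows $\chi$ with $\chi\Lambda_a\in z^{-1}\cO_-$. This space is finite dimensional and independent of $\epsilon$. The identity
\begin{equation}\label{eq:phi}
 \phi=\psi+\epsilon\psi ZR^*R
\end{equation}
shows that $\|\psi-\psi_0\|_{L^2}=O(\epsilon)$. Now $Z\psi^*=(Z\Lambda_a)(\psi\Lambda_a)^*\in z\cO_+$, and likewise $Z\psi_0^*\in z\cO_+$. Integrating over $\TT$ with respect to arc length gives
$$\int\phi Z\psi_0^*=0,\qquad\int\psi Z\psi_0^*=\overline{\int\psi_0Z\psi^*}=0.$$
By \eqref{eq:phi}, $\int\psi ZR^*RZ\psi_0^*=0$. Therefore $\|RZ\psi_0^*\|_{L^2}^2=O(\epsilon)$, while $\|\psi_0\|_{L^2}=1+O(\epsilon)$. This is impossible for small $\epsilon$, since $\chi\mapsto RZ\chi^*$ is injective on the finite dimensional space above.
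\end{proof}

\subsection{Proximal Normals and Their Limits}

\begin{theorem}[Proximal normal cone to $\Ts$]\label{th:prox}
For $X\in\Ts$,
$$N^{\rm prox}_{\Ts}(X)=\begin{cases}\{Y\in\E:\langle X,Y\rangle=0,\ Y\preceq0\},&\rank X<s,\\ \cH(\ker X),&\rank X=s.\end{cases}$$
If $\rank X=s$, then every proximal normal $Y$ satisfies $X\perp_sY$ and $\varrho(Y)\le d-s$.
\end{theorem}
\begin{proof}
Suppose $\rank X<s$. Then $tX$ and $X+tX_{\zeta,u}$ lie in $\Ts$ for all $t\ge0$, so a proximal normal satisfies $\langle X,Y\rangle=0$ and $Y\preceq0$. Conversely, by Fact~\ref{fact:CF}, these conditions give $\langle Y,X'-X\rangle\le0$ for all $X'\in\Ts$.

Suppose $\rank X=s$, and let $Q_X$ be the orthogonal projector onto $\ker X$. Write $X'\in\Ts$ near $X$ in block form with respect to $\range X\oplus\ker X$. Its leading block is invertible and the Schur complement of this block vanishes. Hence
\begin{equation}\label{eq:schur}
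 \|Q_XX'Q_X\|\le c\|X'-X\|^2,
\end{equation}
where $c$ is locally uniform in $X$. This gives $\cH(\ker X)\subseteq N^{\rm prox}_{\Ts}(X)$.

Conversely, let $Y$ be a proximal normal, and write $X=X_\mu$ with $\|\mu\|_0=s$. Suppose that $\zeta\in\TT$ and $u\ne0$ satisfy $u^*p(\zeta)=0$ for all $p\in\ker X$. The range of $X_{\zeta,u}$ then lies in that of $X$, so after scaling $u$ we have $X-X_{\zeta,u}\in\mathcal T_{s-1}$. Thus $X-X_{\zeta,u}+X_{\zeta',u'}\in\Ts$ for all $(\zeta',u')$. It follows that $(\zeta,u)$ is a critical point of $(\zeta',u')\mapsto u'^*Y(\zeta')u'$, that is,
$$Y(\zeta)u=0,\qquad u^*\dot Y(\zeta)u=0.$$
Taking $\zeta=z_j$ and $u\in\range M_j$ shows that $\mu\perp Y$. The first equation also gives $\range Y(\zeta)\subseteq\{p(\zeta):p\in\ker X\}$ for every $\zeta\in\TT$. The columns of $Y$ therefore lie in the span $\cL$ of $\ker X$ over $\CC(z)$.

Apply Lemma~\ref{lem:factor} with this $\cL$. By Fact~\ref{fact:basis}, $\ker X=\cM\cap\cV=\{Rf:\deg f_j\le a_j\}$. Since this set spans $\cL$, we have
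\begin{equation}\label{eq:kernel}
 a\ge0,\qquad\ker X=\cU(R,a),\qquad\ell+|a|=d-s.
\end{equation}
By \eqref{eq:gram}, $Y=RZR^*\in\cH(\ker X)$.

If $Y$ is regular, then $\ell=m$, and \eqref{eq:count} gives $\varrho(Y)=m+\frac12\var\nu_+(Z)+\kappa_a(Z)\le d-s$. Otherwise $\varrho(Y)=\sigma(Y)$. For small $t>0$, the matrix $Z+tI$ is regular of type $a$. Using $\pi=\nu_+(Z+tI)$ in \eqref{eq:minmax}, and then \eqref{eq:count}, we get $\sigma(R(Z+tI)R^*)\le\ell+|a|=d-s$. Lower semi-continuity now gives $\sigma(Y)\le d-s$.
\end{proof}

To produce limits of proximal normals, we must perturb a sum of $s$ atoms to a matrix of rank exactly $s$ while keeping control of its kernel. The next lemma is the algebraic core of this step.

\begin{lemma}[Independent eigenvectors of a pencil]\label{lem:pencil}
Let $1\le s\le t$, and let $D$ be a diagonal $s\times s$ matrix with distinct diagonal entries. Let $\mathcal Z$ be the set of $(W,A,B)\in\CC^{s\times t}\times\CC^{t\times t}\times\CC^{t\times t}$ such that $WB=DWA$ and $W$ has no zero row. Then the triples with $\rank W=s$ are dense in $\mathcal Z$.
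\end{lemma}
\begin{proof}
Call $\delta:=\dim(\cR+D\cR)-\dim\cR$ the \emph{defect} of a subspace $\cR\subseteq\CC^s$. We first show, by induction on $\dim\cR$, that $\cR$ is the sum of a $D$-invariant subspace and at most $\delta$ Krylov spaces $\vspan\{x,Dx,\dots,D^kx\}$. This is trivial if $\delta=0$. Otherwise, $\cR_1:=\{x\in\cR:Dx\in\cR\}$ has codimension $\delta$ in $\cR$. Since $\cR_1+D\cR_1\subseteq\cR$, it has defect $\delta_1\le\delta$. By induction, $\cR_1$ has the required form with at most $\delta_1$ Krylov spaces, and hence so does $\cR_1+D\cR_1$. Adding $\delta-\delta_1$ lines gives $\cR$.

The $D$-invariant subspaces are the finitely many coordinate subspaces. So the subspaces of dimension $r$ and defect $\delta$ form a locally closed subset of the Grassmannian of dimension at most $\delta(s-1)$.

The set $\mathcal Z$ is cut out by $st$ equations in a Zariski open subset of $\CC^{st+2t^2}$. Each of its irreducible components therefore has dimension at least $2t^2$. Consider the triples for which $\cR:=\range W$ has dimension $r<s$ and defect $\delta$. As $W$ has no zero row, $\cR$ is not a coordinate subspace, and so $\delta\ge1$. Given $\cR$, the matrix $W$ depends on $rt$ parameters. Given $W$, each of the $t$ pairs of corresponding columns of $A$ and $B$ satisfies $r+\delta$ independent linear equations. These triples thus form a set of dimension at most
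$$\delta(s-1)+rt+t(2t-r-\delta)=2t^2-\delta(t-s+1)<2t^2.$$
Hence the Zariski closed subset $\{\rank W<s\}$ contains no irreducible component of $\mathcal Z$. The complement of such a subset of a complex variety is dense in the Euclidean topology \cite[Th.~2.33]{Mumford}.
\end{proof}

\begin{lemma}[Subspaces of normals]\label{lem:subspace}
Let $X=\sum_{i=1}^sX_{z_i,u_i}$, where the $z_i\in\TT$ are distinct and the $u_i$ are non-zero. Let $\cU\subseteq\ker X$ be a subspace with
$$\dim\cU\le d-s,\qquad\dim(\cU+z\cU)\le\dim\cU+m.$$
Then $\cH(\cU)\subseteq N_{\Ts}(X)$.
\end{lemma}
\begin{proof}
We may assume $s\ge1$, since $\mathcal T_0=\{0\}$. Put $t:=d-\dim\cU\ge s$. Let $\Gamma=[\Gamma_0\cdots\Gamma_n]$ be a surjective $t\times d$ matrix with kernel $\cU$ and blocks of size $t\times m$. The functional $p\mapsto u_i^*p(z_i)$ vanishes on $\cU$, so it equals $w_i\Gamma$ for a non-zero row $w_i$. Let $W$ have rows $w_i$, and put $D:=\diag(z_1,\dots,z_s)$. Then $X=(W\Gamma)^*(W\Gamma)$ and
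\begin{equation}\label{eq:shift}
 W\Gamma_{k+1}=DW\Gamma_k\qquad(0\le k<n).
\end{equation}

It suffices to find pairs $(W',\Gamma')$ tending to $(W,\Gamma)$ which satisfy \eqref{eq:shift} and have $\rank W'=s$. Indeed, $\Gamma'$ is eventually surjective, and $\ker\Gamma'\to\cU$. By \eqref{eq:shift}, the matrix $X':=(W'\Gamma')^*(W'\Gamma')$ is block Toeplitz. It has rank $s$ and tends to $X$. Every element of $\cH(\cU)$ is then a limit of elements of $\cH(\ker\Gamma')\subseteq\cH(\ker X')=N^{\rm prox}_{\Ts}(X')$.

If $n=0$, we keep $\Gamma$ and perturb $W$. Let $n\ge1$, and consider
$$G:=\begin{bmatrix}\Gamma_0&\cdots&\Gamma_{n-1}\\ \Gamma_1&\cdots&\Gamma_n\end{bmatrix}.$$
Multiplication by $z$ maps $\ker G$ onto $\cU\cap z\cU$, whose dimension is at least $\dim\cU-m=mn-t$. Hence $\rank G\le t$. Choose $t\times t$ matrices $A,B$ such that $\left[\begin{smallmatrix}A\\B\end{smallmatrix}\right]$ has the same column space as $G$. Then $WB=DWA$ by \eqref{eq:shift}. Also, there are $t\times m$ matrices $C_0,\dots,C_{n-1}$ with $\Gamma_k=AC_k$ and $\Gamma_{k+1}=BC_k$. They lie in the kernel of the linear map
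$$\Phi_{A,B}:(C_0,\dots,C_{n-1})\mapsto(AC_{k+1}-BC_k)_{k=0}^{n-2}.$$

We claim that $\Phi_{A,B}$ is surjective. It acts column by column, so otherwise there would be rows $y_0,\dots,y_{n-2}$, not all zero, such that $y_{k-1}A=y_kB$ for all $k\in\mathbb Z$. Here $y_k:=0$ for the remaining indices. Multiplying by $C_j$ gives $y_{k-1}\Gamma_j=y_k\Gamma_{j+1}$. So for each $k$, the product $y_{k+j}\Gamma_j$ is independent of $j\in\{0,\dots,n\}$. It vanishes, because one of $y_k,\dots,y_{k+n}$ is zero. Thus $y_k\Gamma=0$ for all $k$, which contradicts the surjectivity of $\Gamma$.

By Lemma~\ref{lem:pencil}, there are triples $(W',A',B')\to(W,A,B)$ with $W'B'=DW'A'$ and $\rank W'=s$. By the claim, the kernel of $\Phi_{A',B'}$ contains points $(C_k')$ tending to $(C_k)$. Put $\Gamma_k':=A'C_k'$ for $k<n$, and $\Gamma_n':=B'C_{n-1}'$. Then $\Gamma'\to\Gamma$, and $W'\Gamma'_{k+1}=W'B'C_k'=DW'\Gamma_k'$, as required.
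\end{proof}

\begin{proposition}[Factorizations which give normals]\label{prop:suff}
Let $Y=RZR^*$ be a $\mu$-factorization of type $a\in\mathbb Z^\ell$, where $a\ge0$, $\|\mu\|_0\le s$ and $\ell+|a|\le d-s$. Suppose that either $\rank R<m$, or $R$ is regular and $\det R$ has at least $s$ zeros on $\TT$, counted with multiplicity. Then $Y\in N_{\Ts}(X_\mu)$.
\end{proposition}
\begin{proof}
We first describe how to move a zero of $R$. Let $\zeta\in\TT$ and $u\ne0$ satisfy $u^*R(\zeta)=0$. If $\zeta$ is a node, we require $uu^*$ to be a term in a spectral decomposition of its weight. Let $\Pi$ be the orthogonal projector onto $\CC u$. For $\zeta'\in\TT$ near $\zeta$, with $\zeta'\neq\zeta$, put
$$h:=I+\frac{\zeta-\zeta'}{z-\zeta}\,\Pi.$$
Then $hR$ is a polynomial adapted to $a$, it has the same rank as $R$, and $\det h=(z-\zeta')/(z-\zeta)$. Replace $R$ by $hR$, and replace the weight at each node $z_j\ne\zeta$ by $h(z_j)^{-*}M_jh(z_j)^{-1}$. If $\zeta$ is a node, move the atom $uu^*\delta_\zeta$ to $\zeta'$ and leave the rest of the weight at $\zeta$. The new weights annihilate the new $R$ at their nodes, and $\|\mu\|_0$ is unchanged. The changes in $R$ and $X_\mu$ tend to zero as $\zeta'\to\zeta$.

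After finitely many moves, all weights have rank one. If $R$ is regular and $\det R$ has fewer than $s$ distinct zeros on $\TT$, then one of them is multiple, and a move at that zero increases their number. In either case we may therefore assume that $R$ has a left null vector at each of at least $s$ points of $\TT$, which include the nodes. Adding small atoms at such points, we reach a measure with exactly $s$ nodes and weights of rank one.

Now $\cU:=\cU(R,a)$ lies in $\ker X_\mu$ and has dimension at most $\ell+|a|\le d-s$. The space $\cU+z\cU$ is spanned by $\cU$ and the $\ell\le m$ vectors $z^{a_j+1}R_j$. By \eqref{eq:gram} and Lemma~\ref{lem:subspace}, $RZR^*\in N_{\Ts}(X_\mu)$ for the perturbed data. The perturbation is arbitrarily small and the graph of $N_{\Ts}$ is closed, so the result follows.
\end{proof}

\subsection{Low-Rank Positive Semi-Definite Block Toeplitz Matrices}

We can now prove the main result. In the last case of the proof, we adjust the inertia of a Hermitian polynomial by appending a diagonal block. This device comes from the theory of non-square factorizations \cite{RR,DH}.

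\begin{theorem}[Mordukhovich normal cone to $\Ts$]\label{th:main}
For all $m\ge1$, $n\ge0$ and $0\le s\le d=m(n+1)$, and for every $\oX\in\Ts$,
$$N_{\Ts}(\oX)=\{Y\in\E:\langle\oX,Y\rangle=0,\ Y\preceq0\}\cup\{Y\in\E:\oX\perp_sY,\ \varrho(Y)\le d-s\}.$$
\end{theorem}
\begin{proof}
($\subseteq$) Let $(X_k,Y_k)\to(\oX,Y)$ with $Y_k\in N^{\rm prox}_{\Ts}(X_k)$. If $\rank X_k<s$ infinitely often, then $Y$ lies in the first set by Theorem~\ref{th:prox}. Otherwise, the same theorem gives $X_k\perp_sY_k$ and $\varrho(Y_k)\le d-s$ for large $k$. By Lemma~\ref{lem:sigma}, $\varrho(Y)\le d-s$.

Split a measure witnessing $X_k\perp_sY_k$ into atoms, so that $X_k=\sum_{i=1}^sX_{\zeta_{k,i},u_{k,i}}$. The vectors $u_{k,i}$ are bounded, because $\tr X_k$ is. Along a subsequence, $(\zeta_{k,i},u_{k,i})\to(\zeta_i,u_i)$, and then $Y(\zeta_i)u_i=0$. The scalar Laurent polynomial $u_{k,j}^*Y_ku_{k,i}$ vanishes at $\zeta_{k,i}$ and at $\zeta_{k,j}$, and has a double zero if these points coincide. So whenever $\zeta_i=\zeta_j$, its limit has a double zero there, that is, $u_j^*\dot Y(\zeta_i)u_i=0$. The measure $\sum_iu_iu_i^*\delta_{\zeta_i}$ therefore shows that $\oX\perp_sY$.

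($\supseteq$) The elements of the first set are proximal normals, since they satisfy $\langle Y,X-\oX\rangle\le0$ on $\Ts$. Let $Y\ne0$ lie in the second set, and write $\oX=X_\mu$ with $\mu\perp Y$ and $\|\mu\|_0\le s$. Apply Lemma~\ref{lem:factor} with $\cL$ the column space of $Y$. This gives a $\mu$-factorization $Y=RZR^*$ of some type $a$, with $Z$ regular and $R$ of full column rank. In particular, $\nu_\pm(Z)=\nu_\pm(Y)$.

\emph{Case 1: $Y$ is regular.} Apply Lemma~\ref{lem:extract}(ii) as long as possible. Throughout this process, $\kappa_a(Z)=\kappa(Y)$ and $\det R$ has $mn-|a|$ zeros on $\TT$. At the end, no crossing form vanishes on a non-zero vector, so all crossing forms are definite. By \eqref{eq:count} and Lemma~\ref{lem:sigma},
$$m+|a|=\varrho(Y)\le d-s,\qquad\text{and hence}\qquad mn-|a|\ge s.$$
The factorizations supplied by Lemma~\ref{lem:LR} thus satisfy the hypotheses of Proposition~\ref{prop:suff}. So $Y_\epsilon\in N_{\Ts}(X_{\mu_\epsilon})$, and we let $\epsilon\to0$.

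\emph{Case 2: $Y$ has rank $r<m$.} Apply both parts of Lemma~\ref{lem:extract} as long as possible. At the end, $\kappa_a(Z)=0$ and all crossing forms are definite, so $|a|=\frac12\var\nu_+(Y)$. Now apply Lemma~\ref{lem:LR}. As before, it suffices to prove that $Y_\epsilon\in N_{\Ts}(X_{\mu_\epsilon})$. The matrix $Z_\epsilon$ has type $b\ge0$ with $|b|=\frac12\var\nu_+(Z_\epsilon)$, so it is semisimple.

Let $(\ell,\pi)$ attain the minimum in \eqref{eq:minmax}. Then $0\le\pi-\nu_+(Y)\le\ell-r$. For $k=1,\dots,\ell-r$, let $2c_k$ be the number of jumps of the indicator function of $\{\pi-\nu_+(Y)\ge k\}$. Choose a real trigonometric polynomial $w_k$ of degree $c_k$ with simple zeros at these jumps which, off a finite set, is positive exactly on that set. Then
$$Y_\epsilon=\begin{bmatrix}R_\epsilon&0\end{bmatrix}\widehat Z\begin{bmatrix}R_\epsilon&0\end{bmatrix}^*,\qquad\widehat Z:=Z_\epsilon\oplus\diag(w_1,\dots,w_{\ell-r}),$$
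is a $\mu_\epsilon$-factorization of type $\widehat a:=(b,c_1,\dots,c_{\ell-r})\ge0$. The matrix $\widehat Z$ is regular and semisimple, and $\nu_+(\widehat Z)=\pi$.

Suppose that a crossing form of $\widehat Z$ is not definite. It is non-degenerate, so it is indefinite, and the vectors on which it vanishes span its domain. These vectors cannot all be supported in $J:=\{j:\widehat a_j=0\}$. Indeed, the principal submatrix of $\widehat Z$ indexed by $J$ is constant, so the crossing form would then be zero. Hence Lemma~\ref{lem:extract}(ii) applies with an index $j$ for which $\widehat a_j\ge1$. The new type is still non-negative, and the new middle factor is still semisimple.

Repeat this step until all crossing forms are definite. By \eqref{eq:count}, the final type satisfies
$$\ell+|\widehat a|=\ell+\tfrac12\var\pi=\varrho(Y)\le d-s.$$
The outer factor still has rank $r<m$, so Proposition~\ref{prop:suff} completes the proof.
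\end{proof}

The cases $n=0$ and $m=1$ are worth stating separately.

\begin{corollary}[One block]\label{cor:tam}
If $n=0$, then $N_{\Ts}(\oX)$ is given by \eqref{eq:tam}, with $Y$ ranging over the Hermitian matrices.
\end{corollary}
\begin{proof}
Here $Y$ is constant, so $\oX\perp_sY$ means $\oX Y=0$. We have $\kappa(Y)=0$, and the maximum in \eqref{eq:sigma} is attained at $k=1$. Hence $\varrho(Y)=\rank Y$. For $Y\preceq0$, the conditions $\langle\oX,Y\rangle=0$ and $\oX Y=0$ are equivalent.
\end{proof}

\begin{remark}[The real formulae]
Let $K\subseteq\mathbb R^m$ be closed and permutation invariant, and let $\lambda$ be the eigenvalue map. For Hermitian (resp.\ real symmetric) matrices, the Mordukhovich normals to $\lambda^{-1}(K)$ at $X$ are the matrices $U\diag(y)U^*$, where $y\in N_K(\lambda(X))$ and $U$ is unitary (resp.\ orthogonal) with $X=U\diag(\lambda(X))U^*$ \cite{Lewis,LT}. Restricting Corollary~\ref{cor:tam} to diagonal matrices thus gives Tam's formula for $\mathcal K_s$, and lifting it gives \eqref{eq:tam}.
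\qede\end{remark}

\begin{corollary}[Scalar Toeplitz matrices]\label{cor:scalar}
Let $m=1$ and $s\le n$. Let $\oX=X_\mu$, where $\mu$ has nodes $z_1,\dots,z_r$ and $r\le s$. A non-zero $Y\in\E$ belongs to $N_{\Ts}(\oX)$ if and only if $Y(z_j)=\dot Y(z_j)=0$ for all $j$, and either
$$Y\le0\text{ on }\TT\qquad\text{or}\qquad\sum_{\zeta\in\TT}\left\lfloor\tfrac12\ord_\zeta Y\right\rfloor\ge s.$$
\end{corollary}
\begin{proof}
The matrix $\oX$ has rank $r$, and its kernel contains $\prod_j(z-z_j)$. So every measure representing $\oX$ has the nodes $z_1,\dots,z_r$. The number $\var\nu_+(Y)$ counts the zeros of odd order on $\TT$. By the equality in \eqref{eq:count}, the displayed sum is therefore $d-\varrho(Y)$. Now apply Theorem~\ref{th:main}.
\end{proof}

When $m\ge2$ and $n\ge1$, different measures representing $\oX$ can contribute different normals.

\begin{example}[A singular point of maximal rank]\label{ex:sing}
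Let $m=2$, $n=1$, $s=2$ and $\oX=\diag(1,0,1,0)$. The measures of sparsity at most two which represent $\oX$ are $\frac12e_1e_1^*(\delta_\zeta+\delta_{-\zeta})$, $\zeta\in\TT$. Hence $\oX\perp_2Y$ if and only if
$$Y=\begin{bmatrix}0&y\\y^*&w\end{bmatrix},\qquad y=\alpha z+\beta z^{-1},\quad|\alpha|=|\beta|,$$
where $w$ is any real trigonometric polynomial of degree at most one. Each such $Y$ has $\nu_\pm(Y)\le1$ and $\kappa(Y)=0$, so $\varrho(Y)\le2$. These matrices make up $N_{\mathcal T_2}(\oX)$. Only those with $y=0$ are proximal normals.
\qede\end{example}

\begin{remark}[Failure of the intersection rule]\label{re:rule}
The intersection rule would predict that $N_{\Ts}(\oX)$ is the projection onto $\E$ of the cone \eqref{eq:tam}, taken for Hermitian $d\times d$ matrices. In Example~\ref{ex:sing} this projection is $\cH(\ker\oX)$, which is too small. For $m=1$, $1\le s\le n-1$ and $\oX=0$, the projection is all of $\E$, since every $Y$ equals $pp^*-qq^*$ for some $p,q\in\cV$ by Fact~\ref{fact:WH}(a). By Corollary~\ref{cor:scalar}, this is too large.
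\qede\end{remark}

\section{Regularity Properties}\label{sec:reg}

This section extends \cite[Prop.~4.2~\&~4.5]{Tam} to $\Ts$. Two closed sets $\Omega_1,\Omega_2$ are \emph{strongly regular} at a common point $\oX$ if $N_{\Omega_1}(\oX)\cap(-N_{\Omega_2}(\oX))=\{0\}$.

\begin{proposition}[Strong regularity]\label{prop:strong}
Let $\Omega\subseteq\E$ be closed, and let $\oX\in\Omega\cap\Ts$. The sets $\Omega$ and $\Ts$ fail to be strongly regular at $\oX$ exactly when some non-zero $Y\in N_\Omega(\oX)$ satisfies
\begin{equation}\label{eq:bad}
 \big(\langle\oX,Y\rangle=0\text{ and }Y\succeq0\big)\qquad\text{or}\qquad\big(\oX\perp_sY\text{ and }\varrho(Y)\le d-s\big).
\end{equation}
\end{proposition}
\begin{proof}
Both $\perp_s$ and $\varrho$ are invariant under $Y\mapsto-Y$. By Theorem~\ref{th:main}, \eqref{eq:bad} therefore describes $-N_{\Ts}(\oX)$.
\end{proof}

A closed set $\Omega$ is \emph{prox-regular} at $\oX$ if there is a constant $c$ such that
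$$\langle Y,X'-X\rangle\le c\|Y\|\|X'-X\|^2$$
for all $X,X'\in\Omega$ near $\oX$ and all $Y\in N_\Omega(X)$ (see \cite{PRT}). For one block, maximal rank is enough for this. Example~\ref{ex:sing} shows that a second condition is needed in general. Let $X^\circ$ denote the leading principal $mn\times mn$ submatrix of $X$.

\begin{proposition}[Prox-regularity of $\Ts$]\label{prop:proxreg}
Let $1\le s\le d-1$. The set $\Ts$ is prox-regular at $\oX\in\Ts$ if and only if
\begin{equation}\label{eq:generic}
 \rank\oX=s\qquad\text{and}\qquad\rank\oX^\circ=\min\{s,mn\}.
\end{equation}
\end{proposition}
\begin{proof}
Let $X\in\Ts$ have rank $s$, and take $R$ and $a$ as in \eqref{eq:kernel}. Since $X\succeq0$, the kernel of $X^\circ$ consists of the elements of $\ker X$ of degree less than $n$. It has dimension $|a|$ by Fact~\ref{fact:basis}. As $R$ has full column rank, \eqref{eq:gram} gives
\begin{equation}\label{eq:dim}
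 \dim\cH(\ker X)=\sum_{i,j=1}^\ell(a_i+a_j+1)=(d-s)^2-(mn-\rank X^\circ)^2.
\end{equation}
Let $e>0$ be the value of this expression when $\rank X^\circ=\min\{s,mn\}$. Any other rank of $X^\circ$ is smaller and gives a smaller value.

The functionals $p\mapsto u^*p(\zeta)$ span the dual of $\cV$. So each condition in \eqref{eq:generic} holds for some matrix $\sum_{i=1}^sX_{\zeta_i,u_i}$. By analyticity, both hold on a dense open set of parameters. The matrices satisfying \eqref{eq:generic} are thus dense in $\Ts$. By compactness of the Grassmannian, $N_{\Ts}(\oX)$ contains a subspace of dimension $e$ for every $\oX\in\Ts$.

If $\Ts$ is prox-regular at $\oX$, this subspace consists of proximal normals. By Theorem~\ref{th:prox}, the proximal normal cone contains no line when $\rank\oX<s$. Hence $\rank\oX=s$, and \eqref{eq:dim} gives the second condition.

Conversely, if \eqref{eq:generic} holds at $\oX$, it holds at all nearby $X\in\Ts$. Consider the linear map which sends a Hermitian $d\times d$ matrix $G$ to the projection of $Q_XGQ_X$ onto $\E$. It depends continuously on $X$, and its range $\cH(\ker X)$ has constant dimension $e$. So its range and its pseudo-inverse are continuous in $X$. It follows that $N_{\Ts}(X)=\cH(\ker X)$, and that each $Y$ in this space has a preimage $G$ with $\|G\|\le c'\|Y\|$, uniformly near $\oX$. By \eqref{eq:schur},
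$$\langle Y,X'-X\rangle=\tr(GQ_XX'Q_X)\le cc'\|Y\|\|X'-X\|^2,$$
which proves prox-regularity.
\end{proof}

\section{Implications and Applications}\label{sec:app}

Consider the recovery of a sparse measure from linear measurements of its moments. Let $Y_1,\dots,Y_k\in\E$ be linearly independent, with span $\mathcal Y$, and put $\mathcal AX:=(\langle Y_j,X\rangle)_{j=1}^k$. For data $b\in\mathbb R^k$, the solution set is
$$S(b):=\{X\in\Ts:\mathcal AX=b\}.$$
Low-rank completion of a partially observed block Toeplitz covariance matrix is a special case. Solvability and Lipschitz stability under changes of the data are both expressed by the error bound
\begin{equation}\label{eq:eb}
 \dist\big(X,S(b)\big)\le c\,\|\mathcal AX-b\|,
\end{equation}
where the distance to the empty set is $+\infty$. The global statement below uses Theorem~\ref{th:main} at the origin, so it depends on having the formula at rank-deficient points.

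\begin{proposition}[Error bounds for sparse moment problems]\leavevmode
\begin{enumerate}[(a)]
\item Let $\oX\in\Ts$. There is a constant $c$ such that \eqref{eq:eb} holds for all $X\in\Ts$ near $\oX$ and all $b$ near $\mathcal A\oX$ if and only if no non-zero $Y\in\mathcal Y$ satisfies \eqref{eq:bad}.
\item There is a constant $c$ such that \eqref{eq:eb} holds for all $X\in\Ts$ and all $b\in\mathbb R^k$ if and only if every non-zero $Y\in\mathcal Y$ satisfies $Y\not\succeq0$ and $\varrho(Y)>d-s$.
\end{enumerate}
\end{proposition}
\begin{proof}
The property in (a) is metric regularity, at $\oX$, of the restriction of $\mathcal A$ to $\Ts$. By the Mordukhovich criterion \cite[Th.~9.43]{RW}, it holds if and only if $0\in\mathcal A^*y+N_{\Ts}(\oX)$ implies $y=0$. Since $\mathcal A^*$ is injective with range $\mathcal Y$, (a) follows from Theorem~\ref{th:main}.

Both sides of \eqref{eq:eb} are positively homogeneous in $(X,b)$. The global bound is therefore equivalent to the local bound at $\oX=0$. The zero measure shows that $0\perp_sY$ for every $Y$, so (b) follows from (a).
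\end{proof}

\section{Conclusion}

We have determined the proximal and Mordukhovich normal cones to the Hermitian positive semi-definite block Toeplitz matrices of bounded rank. The union structure of Tam's formula persists for any number of blocks, once the rank of a normal vector is replaced by its circular rank. Prox-regularity at all points of maximal rank does not persist, and Proposition~\ref{prop:proxreg} identifies the exceptions. Our proofs use complex coefficients and factorization in one variable. They do not cover real block Hankel matrices or multilevel Toeplitz matrices, which are natural next cases.

\begin{thebibliography}{99}

\bibitem{BLPW} H.H. Bauschke, D.R. Luke, H.M. Phan and X. Wang. Restricted normal cones and sparsity optimization with affine constraints. \emph{Found. Comput. Math.} 14, 2014.

\bibitem{CG} K. Clancey and I. Gohberg. \emph{Factorization of Matrix Functions and Singular Integral Operators}. Birkh\"auser, 1981.

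\bibitem{DH} C. Diao and B. Han. Generalized matrix spectral factorization and quasi-tight framelets with minimum number of generators. arXiv:1806.07961.

\bibitem{DR} M.A. Dritschel and J. Rovnyak. The operator Fej\'er--Riesz theorem. \emph{Oper. Theory Adv. Appl.} 207, 2010.

\bibitem{Kailath} T. Kailath. \emph{Linear Systems}. Prentice-Hall, 1980.

\bibitem{LS} H. Lee and B. Sturmfels. Duality of multiple root loci. arXiv:1508.00202.

\bibitem{LKB} E. Levin, J. Kileel and N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. \emph{Math. Program.} 209, 2025.

\bibitem{Lewis} A.S. Lewis. Nonsmooth analysis of eigenvalues. \emph{Math. Program.} 84, 1999.

\bibitem{LiLuo} X. Li and Z. Luo. Normal cones intersection rule and optimality analysis for low-rank matrix optimization with affine manifolds. arXiv:2202.08464.

\bibitem{LXZ} X. Li, N. Xiu and S. Zhou. Matrix optimization over low-rank spectral sets: stationary points and local and global minimizers. \emph{J. Optim. Theory Appl.} 184, 2020.

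\bibitem{LMPT} T. Liu, I. Markovsky, T.K. Pong and A. Takeda. A hybrid penalty method for a class of optimization problems with multiple rank constraints. arXiv:1906.10396.

\bibitem{LT} B.F. Louren\c{c}o and A. Takeda. Generalized subdifferentials of spectral functions over Euclidean Jordan algebras. \emph{SIAM J. Optim.} 30, 2020.

\bibitem{Luke} D.R. Luke. Prox-regularity of rank constraint sets and implications for algorithms. \emph{J. Math. Imaging Vis.} 47, 2013.

\bibitem{MV} J. Moser and A.P. Veselov. Discrete versions of some classical integrable systems and factorization of matrix polynomials. \emph{Comm. Math. Phys.} 139, 1991.

\bibitem{Mumford} D. Mumford. \emph{Algebraic Geometry I: Complex Projective Varieties}. Springer, 1976.

\bibitem{OGA} G. Olikier, K.A. Gallivan and P.-A. Absil. First-order optimization on stratified sets. arXiv:2303.16040.

\bibitem{PRT} R.A. Poliquin, R.T. Rockafellar and L. Thibault. Local differentiability of distance functions. \emph{Trans. Amer. Math. Soc.} 352, 2000.

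\bibitem{RR} A.C.M. Ran and L. Rodman. Factorization of matrix polynomials with symmetries. \emph{SIAM J. Matrix Anal. Appl.} 15, 1994.

\bibitem{RW} R.T. Rockafellar and R.J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem{Tam} M.K. Tam. Regularity properties of non-negative sparsity sets. \emph{J. Math. Anal. Appl.} 447, 2017. arXiv:1607.05924.

\bibitem{YGY} Y. Yang, B. Gao and Y. Yuan. Variational analysis of determinantal varieties. arXiv:2511.22613.

\bibitem{YXS} Z. Yang, L. Xie and P. Stoica. Vandermonde decomposition of multilevel Toeplitz matrices with application to multidimensional super-resolution. \emph{IEEE Trans. Inform. Theory} 62, 2016.

\end{thebibliography}

\end{document}
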